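# A Sharp Threshold for Learning Commission Avoidant Ensembles in Bounded Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A commission avoidant ensemble leaves a fraction $\theta<1$ of its holdings untouched each day and moves the rest into a fixed mixture of $d$ base algorithms. We determine how large $d$ can be if an online strategy is to match the growth rate of the best such ensemble over $T$ days, net of proportional commissions. We assume that price relatives on the same day differ by at most a factor $\Gamma$; the number of stocks is unrestricted. The minimax regret is $O(\sqrt{T\log d})$ if $\theta\Gamma<1$ and $O(\sqrt T\log d)$ if $\theta\Gamma=1$. If $\theta\Gamma>1$, there is an explicit exponent $q>1$, depending on $\theta$, $\Gamma$ and the commission rate, such that with $d=T^r$ the minimax regret is sublinear for $r<q$ and linear for $r>q$. Our strategy takes superpolynomial time, but for each fixed $\varepsilon>0$ a polynomial-time variant loses only a further $\varepsilon T+O(\log d)$.

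## 1 Introduction

In the online portfolio problem of Cover [1991], the algorithms that earn the most on historical data tend to trade heavily, and commissions can wipe out their gains. Uziel and El-Yaniv [2016] proposed a remedy called CAPE. It mixes $d$ commission-oblivious base algorithms with an artificial expert that recommends keeping the current holdings. In their experiments the mixture could remain profitable at commission rates where every base algorithm lost money.

Their logarithmic regret bound, however, does not measure net wealth. Commissions enter it through a regularizer, and the comparator's artificial expert keeps the *learner's* holdings. An investor would want a comparison with the wealth that the best fixed ensemble would have earned with its own holdings and its own commissions.

We ask when such a guarantee is possible, and for how many base algorithms. Without commissions and without the artificial expert, regret in a bounded market depends only logarithmically on $d$ [Helmbold et al., 1998]. The same is true when the artificial expert has all the weight, since the comparator then just buys and holds. One might expect the intermediate weights to be equally easy.

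They are not. Let $\theta$ be the weight of the artificial expert, and let $\Gamma$ bound the ratio of two price relatives on the same day. For $\theta\le1/\Gamma$ the regret depends logarithmically on $d$ at every commission rate. For $1/\Gamma<\theta<1$, learning takes $d^{1/q}$ days, up to logarithmic factors. We find $q$ exactly, including its dependence on the commission rate.

## 2 Online Portfolio Selection

There are $n$ stocks, $T\ge2$ days and $d\ge2$ base algorithms. Before trading on day $t$, the player sees an $n\times d$ matrix $P_t$. Its column $P_{t,j}$ is a portfolio (a probability vector), recommended by algorithm $j$. After the trade, the market vector $X_t$ of price relatives is revealed.

Both sequences are adversarial. The only assumption is that the entries of each $X_t$ are positive and within a factor $\Gamma>1$ of each other. Thus $1/\Gamma$ is the market variability parameter of Agarwal et al. [2006]. Rescaling $X_t$ does not affect regret, so we take $X_t\in[1,\Gamma]^n$.

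Holdings are nonnegative vectors of dollar amounts. We write $|h|$ for the sum of the entries of $h$, and $\circ$ for the entrywise product. The player starts with any $h_1$ such that $|h_1|\le1$. During day $t$ the holdings $h_t$ become $g_{t+1}=X_t\circ h_t$, and these are then traded for $h_{t+1}$. The final wealth is $W=|g_{T+1}|$.

### 2.1 Transaction Costs

Each dollar bought or sold costs $\gamma/2$, where $0\le\gamma<2$. Buying one dollar of stock therefore requires selling $\kappa=(2+\gamma)/(2-\gamma)$ dollars. We write $g\succeq h$ if $g$ can be traded for $h$, with any surplus discarded. This means $\kappa\sum_i(h_i-g_i)_+\le\sum_i(g_i-h_i)_+$, or equivalently

$$\langle p,h\rangle\le\langle p,g\rangle\quad\text{for all }p\in[1,\kappa]^n. \tag{1}$$

This is the exact self-financing model. The $\ell_1$ cost formula of Uziel and El-Yaniv agrees with it to first order in $\gamma$.

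The relation $\succeq$ is transitive and is preserved by sums, so a player may run several accounts and trade in several steps. The largest amount of a portfolio $b$ that can be obtained from $g$ is

$$\mu(g,b)=\min_{p\in[1,\kappa]^n}\frac{\langle p,g\rangle}{\langle p,b\rangle},\qquad |g|/\kappa\le\mu(g,b)\le|g|. \tag{2}$$

### 2.2 The Comparison Class

Let $\theta\in[0,1)$, and let $u$ be a probability vector on $[d]=\{1,\dots,d\}$. The *commission avoidant ensemble* $(\theta,u)$ plays

$$h_1=P_1u,\qquad h_t=\theta g_t+(1-\theta)\,\mu(g_t,P_tu)\,P_tu. \tag{3}$$

Its final wealth is $W(\theta,u)$. It pays only for its net trade, so opposite orders of different base algorithms cancel.

For $\gamma=0$, rule (3) is the CAPE mixture with fixed weights, run on its own holdings. For $\gamma>0$ one must decide which part of the account pays the fee. We charge the part that moves, so the artificial expert pays nothing.

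The regret of a player is $\sup_u\log W(\theta,u)-\log W$. We write $R(T,d)$ for its minimax value, the worst case being taken over $n$ and all sequences $(P_t,X_t)$. Unless stated otherwise, constants depend only on $\theta,\Gamma,\gamma$. Our strategies are deterministic. Our lower bounds also hold for the expected regret of randomized ones.

## 3 Related Work and Contributions

Blum and Kalai [1999] proved $O(d\log T)$ regret, net of commissions, against constant rebalanced portfolios of $d$ stocks. This is the case $\theta=0$, $P_t=I$, and the bound is vacuous for $d\ge T$. Helmbold et al. [1998] obtained $O(\sqrt{T\log d})$ in bounded markets without commissions. Das et al. [2013] and Uziel and El-Yaniv [2016] bound regret for regularized losses. More recently, Liu and Hsieh [2026] bounded tracking regret with additive turnover costs, and Xie et al. [2026] compared a fund of separate accounts with its best member. These last two works compete with one expert at a time.

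For $\gamma=0$, rule (3) is a fixed-share update [Herbster and Warmuth, 1998] with restart distribution $P_tu$. Trading part of the way toward a target is also the optimal policy in the quadratic-cost model of Gârleanu and Pedersen [2013].

To state our results, define for $q\ge1$ and $f\in[0,1]$

$$\lambda_f=1-f+f\Gamma^q,\qquad \rho_f=1-f+f\Gamma\kappa,\qquad \zeta_f=\frac{1-f+f\Gamma^q\kappa}{\lambda_f},$$

$$L(q)=\max_{0\le f\le1}\ \lambda_f^{1/q}\min\{1,\ \zeta_f/\rho_f\}. \tag{4}$$

The function $L$ is continuous, $1\le L\le\Gamma$, and $L(1)=1$. Taking $f$ small and then $q$ large shows that $L(q)\to\Gamma$. Hence, when $\theta\Gamma>1$, the equation

$$\theta L(q)=1 \tag{5}$$

has a root $q>1$. Corollary 3 shows that the root is unique. We prove the following bounds on $R(T,d)$.

| Regime | Upper bound | Lower bound |
|---|---|---|
| $\theta\Gamma<1$ | $O(\sqrt{T\log d})$ | $\Omega(\sqrt{T\log d})$ if $\kappa<\Gamma$ and $T\le d\le2^T$ |
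| $\theta\Gamma=1$ | $O(\sqrt T\log d)$ | as in the first row |
| $\theta\Gamma>1$ | $O(\sqrt{T\,d^{1/q}}\,\log d)$ | $\Omega(T)$ if $d=\lceil T^r\rceil$ with fixed $r>q$ |

For example, with $\gamma=0$ and $\theta=2\sqrt\Gamma/(1+\Gamma)$ we get $q=2$, so $T$ days support about $T^2$ base algorithms. For $\gamma=0$, $L(q)$ is the classical bound of Specht [1960] on the ratio of the $q$th power mean to the arithmetic mean. Since $L(q)$ is nondecreasing in $\kappa$, commissions can only lower the exponent. We know of no earlier net-wealth bound for these ensembles that is logarithmic in $d$ when $\gamma>0$, even for $\theta=0$.

The proofs use several known ideas.

- Sampling a few base algorithms from $u$ is Maurey's method [Pisier, 1981], familiar from convex aggregation [Tsybakov, 2003].
- The vectors $p$ in (1) are shadow prices [Kallsen and Muhle-Karbe, 2010]. Lemma 1 solves an expected variational inequality in the sense of Zhang et al. [2025].
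- Lemma 3 adapts the $p$-norm potential of Grove et al. [2001] to commissions.
- Theorem 2 uses exponential weights [Freund and Schapire, 1997].
- Lemma 5 is a Cramér–Lundberg estimate of the kind behind the power-law tails of Kesten [1973].

## 4 Sparse Clearing Ensemble

Our strategy, the *sparse clearing ensemble* (SCE), opens an account for every list $J\in[d]^m$ of $m$ base algorithms. The account follows the empirical distribution $v$ of its list. Such accounts fall short of the comparator in two ways, and SCE has a device for each.

**Clearing.** A large ensemble saves commissions through offsetting orders, and a small sample from it does not. SCE therefore lets the accounts trade with each other. Suppose that account $J$ offers holdings $o^J$ and wants the portfolio $b^J$. A finitely supported distribution $\pi$ on $[1,\kappa]^n$ *clears* these orders if

$$\sum_Jo^J\ \succeq\ \frac1{1+1/T}\sum_J\mathbb E_{p\sim\pi}\!\left[\frac{\langle p,o^J\rangle}{\langle p,b^J\rangle}\right]b^J. \tag{6}$$

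**Scouts.** An algorithm with a tiny weight is missed by the sample, yet a position that it opened may grow large while it is held. For $s<t$ let

$$X_{s,t}=X_s\circ\dots\circ X_{t-1},\qquad G_{s,t}(j)=|X_{s,t}\circ P_{s,j}|,\qquad G_{s,t}=\max_jG_{s,t}(j).$$

A *scout* of length $A$ and ratio $C_A$ is a commission-paying strategy that is given any holdings worth one dollar on day $s$. It must own at least $G_{s,s+A}/C_A$ dollars at the start of day $s+A$. Put

$$\omega_A=(1-\theta)\theta^{A-1},\qquad D=\sum_{A=1}^T\omega_AC_A,\qquad \delta=\frac{\kappa^2D}m,\qquad \beta=(1+\delta)(1+1/T).$$

Given the clearing distribution $\pi_t$ of day $t$, define for every probability vector $v$

$$k_v(s,t)=\omega_{t-s}\,\mathbb E_{p\sim\pi_t}\frac{\langle p,X_{s,t}\circ P_sv\rangle}{\langle p,P_tv\rangle},\qquad K_v(s,t)=k_v(s,t)+\frac{\kappa\,\omega_{t-s}G_{s,t}}m .$$

**Algorithm 1 (SCE).** Each account starts with $d^{-m}$ dollars, which is the unit for the amounts below. It consists of a *core* and of running scouts. On day 1 it sets $y_1=1/\beta$, takes $(1+\delta)y_1$ of $P_1v$, and performs step 4. On each day $t\ge2$:

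1. Every account keeps a fraction $\theta$ of its core and offers the rest in exchange for $P_tv$.
2. A distribution $\pi_t$ clearing these orders is computed, and every account receives its term of the right side of (6).
3. The account converts its expiring scouts to $P_tv$ and defines $y_t$ by
$$\beta y_t=\sum_{s<t}y_sK_v(s,t). \tag{7}$$
4. It adds $y_tP_tv$ to its core. For each $A\le T+1-t$ it starts a scout of length $A$ with stake $y_t\kappa^2\omega_AC_A/m$.

These trades are affordable. The offer in step 1 is $\sum_{s<t}y_s\omega_{t-s}X_{s,t}\circ P_sv$, so step 2 delivers $(1+1/T)^{-1}\sum_sy_sk_v(s,t)$. By (2), the scouts deliver at least $\sum_sy_s\kappa\omega_{t-s}G_{s,t}/m$. The total is at least $(1+\delta)y_t$, which pays for step 4.

### 4.1 Regret Analysis

We first construct the clearing distributions and the scouts.

**Lemma 1.** *A clearing distribution exists and can be computed in time polynomial in $n$, $T$ and the number of accounts.*

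*Proof.* Scale the offers so that $o=\sum_Jo^J$ has $|o|=1$. The excess demand

$$Z(p)=\sum_J\frac{\langle p,o^J\rangle}{\langle p,b^J\rangle}\,b^J-o$$

satisfies $\langle p,Z(p)\rangle=0$ and $\|Z(p)\|_2\le2\kappa$. Run $N$ steps of projected online gradient ascent on $[1,\kappa]^n$, with reward $p\mapsto\langle p,Z(p_i)\rangle$ at the $i$th iterate $p_i$. Its regret is at most the diameter times the gradient bound times $\sqrt N$ [Zinkevich, 2003], and its own reward is zero. So for $N=\lceil4\kappa^4nT^2\rceil$ and every $p\in[1,\kappa]^n$,

$$\Big\langle p,\frac1N\sum_iZ(p_i)\Big\rangle\le2\kappa^2\sqrt{n/N}\le\frac1T\le\frac{\langle p,o\rangle}T.$$

By (1), the uniform distribution on the iterates satisfies (6). ∎

Fix $q>1$, and write $L=L(q)$ and $z_q=q/(q-1)$. For $z\ge1$ let

$$\Psi(z)=\min_{0<\varphi\le1}\frac{1+\varphi(z-1)}{\varphi^{1/q}}=\begin{cases}z,&z\le z_q,\\[2pt] z_q\Big(\dfrac{z-1}{z_q-1}\Big)^{1/q},&z\ge z_q.\end{cases}$$

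**Lemma 2.** *Let $(x,z)$ be a random point of $[1,\Gamma]\times[1,\kappa]$. Put $\lambda=\mathbb E x^q$, $\rho=\mathbb E[xz]$ and $\zeta=\mathbb E[x^qz]/\lambda$. Then*

$$\lambda^{1/q}\,\Psi(\zeta)\le L\,\Psi(\rho).$$

*Proof.* We first show that

$$\lambda(\zeta-1)\le L^q(\rho-1). \tag{8}$$

Let $\lambda_*=\Gamma^q(\kappa-1)/(\Gamma\kappa-1)$. Then $x^q(z-1)\le\max\{1,\lambda_*\}(xz-1)$ throughout the rectangle. Indeed, this holds at the four corners, and the left side minus the right side is affine in $z$ and convex in $x$. If $\lambda_*>1$, the $f$ with $\lambda_f=\lambda_*$ has $\zeta_f=\rho_f$, so $\lambda_*\le L^q$. Taking expectations gives (8).

Next we show that

$$\zeta\le\rho\quad\Longrightarrow\quad\lambda^{1/q}\zeta\le L\rho. \tag{9}$$

Let $c=\rho/\zeta\ge1$. Since $L\ge1$, we may assume $\lambda>c^q$. The function

$$\psi(w)=\max_{1\le z\le\kappa}z\,(cw/\lambda-w^{1/q})$$

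is convex, and $\mathbb E\psi(x^q)\ge c\zeta-\rho=0$. Choose $f>0$ with $\lambda_f=\lambda$. Convexity gives $(1-f)\psi(1)+f\psi(\Gamma^q)\ge0$. Here $\psi(1)=c/\lambda-1<0$, so $\psi(\Gamma^q)$ is nonnegative and equals $\kappa(c\Gamma^q/\lambda-\Gamma)$. The inequality now reads $c\zeta_f\ge\rho_f$. Hence $1/c\le\min\{1,\zeta_f/\rho_f\}$, which proves (9).

If $\rho=1$, then $x=z=1$ almost surely and the lemma is trivial. Otherwise there are three cases.

*Case 1: $\zeta\ge\min\{\rho,z_q\}$.* The function $\Psi(z)^q/(z-1)$ decreases on $(1,z_q]$ and is constant afterwards. Its value at $\zeta$ is therefore at most its value at $\rho$. Multiply this inequality by (8).

*Case 2: $\zeta<\rho\le z_q$.* The claim is (9).

*Case 3: $\zeta<z_q<\rho$.* Let $s=(z_q-1)/(\rho-1)$, and replace $(x,z)$ by $(1,1)$ with probability $1-s$. The new parameters satisfy $\rho'=z_q$ and $\zeta'\le\zeta$, so $\lambda'\zeta'^q\le L^qz_q^q$ by (9). Because $\zeta\le z_q$, the function

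$$t\mapsto(s\lambda\zeta+t)^q/(s\lambda+t)^{q-1}$$

is nondecreasing for $t\ge0$. Its values at $0$ and $1-s$ are $s\lambda\zeta^q$ and $\lambda'\zeta'^q$. Thus $\lambda\zeta^q\le L^qz_q^q/s=L^q\Psi(\rho)^q$. ∎

**Lemma 3.** *For every $q>1$ there are polynomial-time scouts with*

$$C_A=\min\{\Gamma^A,\ \kappa d,\ \kappa d^{1/q}L(q)^A\}.$$

*Proof.* Not trading gives the first ratio. Buying and holding equal amounts of the $d$ recommendations gives the second.

For the third, regard the recommendations of day $s$, held passively, as $d$ assets with initial price 1. Their daily price relatives lie in $[1,\Gamma]$. Let $\nu$ be the probability vector proportional to the $q$th powers of their current prices. In *state* $(\alpha,S)$, where $0<\alpha\le S$, the scout holds $\alpha\nu_j$ dollars of asset $j$ and a reserve of arbitrary stocks worth $S-\alpha$. The *potential* of this state is $V=\alpha^{1/q}S^{1-1/q}$. By the definition of $\Psi$,

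$$\min\{S+\alpha(z-1):(\alpha,S)\text{ has potential }V\}=V\Psi(z). \tag{10}$$

The scout starts with $\alpha=S=1/\kappa$. Consider a day with price relatives $x_j$. Put $\lambda=\sum_j\nu_jx_j^q$, so that the new weights are $\nu'_j=\nu_jx_j^q/\lambda$. To reach a state $(\alpha',S')$, the scout reassigns its surplus in each asset to the reserve, which needs no trade. It buys each deficit by selling $\kappa$ times as much from the reserve. The old reserve has not lost value, so what remains is at least

$$S-\alpha+\min_{z\in[1,\kappa]^d}\sum_jz_j(\alpha\nu_jx_j-\alpha'\nu'_j).$$

Write $\rho(z)=\sum_j\nu_jx_jz_j$ and $\zeta(z)=\sum_j\nu'_jz_j$. The state $(\alpha',S')$ is thus reachable if

$$S'+\alpha'(\zeta(z)-1)\le S+\alpha(\rho(z)-1)\quad\text{for all }z\in[1,\kappa]^d. \tag{11}$$

Let $V'=V\lambda^{1/q}/L$. For any single $z$, Lemma 2 gives $V'\Psi(\zeta(z))\le V\Psi(\rho(z))$. By (10), some state of potential $V'$ satisfies the inequality in (11) for this $z$. That state necessarily has $S'\le\kappa\Gamma S$.

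The states with potential at least $V'$ and $S'\le\kappa\Gamma S$ form a compact convex set. The inequality is affine in the state and in $z$ separately. By the minimax theorem, one such state satisfies it for all $z$. The scout finds one by maximizing the potential subject to (11), which defines a polygon with $O(d)$ edges.

The product of the factors $\lambda$ over $A$ days is $\frac1d\sum_jG_{s,s+A}(j)^q$. The scout's wealth is at least its potential, and hence at least $G_{s,s+A}/(\kappa d^{1/q}L^A)$. ∎

For a nonnegative random variable $Y$ with finite range, let $\mathrm{GM}[Y]=\exp\mathbb E\log Y$. This geometric mean is multiplicative, and no independence is needed for that. It is also superadditive. For positive $Y,Z$ this follows from

$$\mathrm{GM}\Big[\frac Y{Y+Z}\Big]+\mathrm{GM}\Big[\frac Z{Y+Z}\Big]\le1,$$

and the general case follows by continuity.

**Lemma 4.** *Fix $s<t$ and the distribution $\pi_t$. If $v$ is the empirical distribution of $m$ independent draws from $u$, then $\mathrm{GM}[K_v(s,t)]\ge k_u(s,t)$.*

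*Proof.* Fix $p$. For independent draws $j_1,\dots,j_{m+1}$ from $u$, let $N_i=\langle p,X_{s,t}\circ P_{s,j_i}\rangle$. These variables lie in $(0,\kappa G_{s,t}]$. With $Y=\kappa G_{s,t}+N_1+\dots+N_m$,

$$\mathbb E[N_1]\,\mathbb E[1/Y]=\mathbb E[N_{m+1}/Y]\le\mathbb E\frac{N_{m+1}}{N_1+\dots+N_{m+1}}=\frac1{m+1}.$$

This is the usual calculation for Laplace's add-one estimator. It gives

$$\mathrm{GM}[Y/m]\ge1/\mathbb E[m/Y]\ge\mathbb E N_1=\langle p,X_{s,t}\circ P_su\rangle.$$

By Jensen's inequality, $\mathrm{GM}[\langle p,P_tv\rangle]\le\langle p,P_tu\rangle$. Finally, $\langle p,P_tv\rangle\ge1$ implies

$$K_v(s,t)\ge\omega_{t-s}\,\mathbb E_{p\sim\pi_t}\frac{Y/m}{\langle p,P_tv\rangle}.$$

Apply superadditivity to the average over $p$. ∎

**Theorem 1.** *For every $m\ge1$ and all sequences $(P_t,X_t)$ with $X_t\in[1,\Gamma]^n$, the regret of SCE is at most*

$$m\log d+\frac{\kappa^2DT}m+1+\log\frac1{1-\theta}.$$

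*Proof.* Fix a run of SCE, and with it $\pi_2,\dots,\pi_T$. Let $\pi_{T+1}$ be the point mass at $(1,\dots,1)$, take any $P_{T+1}$, and define $y_{T+1}$ by (7). Each account ends with at least $\beta y_{T+1}$ units.

Let $a_t$ be the amount of $P_tu$ that the ensemble $(\theta,u)$ acquires on day $t$. Thus $a_1=1$ and $a_t=(1-\theta)\mu(g_t,P_tu)$ for $2\le t\le T$. Put $a_{T+1}=(1-\theta)W(\theta,u)$. Unrolling (3) gives

$$(1-\theta)g_t=\sum_{s<t}a_s\omega_{t-s}X_{s,t}\circ P_su.$$

The minimum in (2) is at most the average under $\pi_t$. Therefore

$$a_t\le\sum_{s<t}a_sk_u(s,t)\qquad(2\le t\le T+1). \tag{12}$$

Now choose an account by drawing its list independently from $u$. The run, including every $\pi_t$, stays fixed. We have $\beta y_1=a_1$, and (7) gives $\beta^ty_t\ge\sum_{s<t}\beta^sy_sK_v(s,t)$. By Lemma 4,

$$\mathrm{GM}[\beta^ty_t]\ge\sum_{s<t}\mathrm{GM}[\beta^sy_s]\,k_u(s,t).$$

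Induction with (12) yields $\mathrm{GM}[\beta^{T+1}y_{T+1}]\ge a_{T+1}$. Some account does at least as well as the geometric mean, so

$$W\ge d^{-m}\beta^{-T}(1-\theta)W(\theta,u).$$

It remains to use $T\log\beta\le T\delta+1$. ∎

**Corollary 1.** *The minimax regret $R(T,d)$ is*

- *$O(\sqrt{T\log d})$ if $\theta\Gamma<1$;*
- *$O(\sqrt T\log d)$ if $\theta\Gamma=1$;*
- *$O(\sqrt{T\,d^{1/q}}\,\log d)$ if $\theta\Gamma>1$ and $q$ is any root of (5).*

*Proof.* Not trading has regret at most $T\log\Gamma$, which suffices when $\log d>T$. Otherwise $m=\lceil\sqrt{DT/\log d}\,\rceil$ gives regret $O(\sqrt{DT\log d})$. We bound $D$ using Lemma 3.

If $\theta\Gamma<1$, then $D\le\sum_A\omega_A\Gamma^A=O(1)$. Otherwise let $A_0=\lceil\log d/\log(1/\theta)\rceil$. The terms with $A>A_0$ sum to at most $\kappa d\,\theta^{A_0}\le\kappa$. Each of the other $A_0$ terms is at most $\Gamma$ if $\theta\Gamma=1$, and at most $\kappa d^{1/q}/\theta$ if $\theta L(q)=1$. ∎

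CAPE also learns the weight of the artificial expert. Doing so here does not change the rates.

**Corollary 2.** *A single strategy, which does not know $\theta$, attains the bounds of Corollary 1 for all $\theta\in[0,1)$ simultaneously. The constants still depend on $\theta$.*

*Proof.* For each $A$, use Lemma 3 with a $q$ that minimizes $d^{1/q}L(q)^A$ to within a factor 2. The scouts then do not depend on $\theta$. Divide the capital equally among one passive account and tuned copies of SCE for $\theta_i=i/(T+1)$, $0\le i\le T$.

Given $\theta$, let $i=\lceil\theta T\rceil$. Then $\theta\le(1+1/T)\theta_i$ and $1-\theta\le(1+1/T)(1-\theta_i)$. Since $\mu$ is monotone and homogeneous in $g$, rule (3) gives $W(\theta,u)\le eW(\theta_i,u)$.

If $\theta=0$, then $\theta_i=0$. Otherwise $\theta_i^{A-1}\le e^{1/\theta}\theta^{A-1}$ for $A\le T$, so $D$ grows by at most a constant factor. The remaining losses are $O(\log T)$. ∎

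### 4.2 A Polynomial-Time Variant

The tuned SCE has superpolynomially many accounts. We now reduce $m$ to a constant by learning the old positions separately. Time is counted in real arithmetic operations, including powers.

**Theorem 2.** *For each fixed $\varepsilon>0$ there is a strategy, running in time polynomial in $n,d,T$, whose regret is at most*

$$\varepsilon T+O(\sqrt{DT\log d})+O_\varepsilon(\log d).$$

*The middle term obeys the bounds of Corollary 1. The degree of the polynomial depends on $\varepsilon,\theta,\Gamma,\gamma$.*

*Proof.* If $\theta\Gamma<1$, use Theorem 1 with $m=\lceil\kappa^2D/\varepsilon\rceil$, which is bounded. Otherwise let $\chi=\min\{1,\frac12\log(1/\theta)\}$, and choose constants $B$ and $m$ such that

$$\frac{4\kappa^3}\varepsilon\sum_{A>B}\omega_Ae^{\chi A}\le\frac\varepsilon4,\qquad\frac{\kappa^2\Gamma^B}m\le\frac\varepsilon4.$$

Put $M=\sqrt{DT/\log d}$ and $\delta=\varepsilon/2+\kappa^2D/M$, and define $\beta$ from $\delta$ as before. Each account maintains a probability vector $w_t$ on $[d]$, specified below. Step 4 changes in two ways for lengths $A>B$.

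- The scout's stake has $M$ in place of $m$.
- For each $j$, the account spends $y_t(4\kappa^3/\varepsilon)\omega_Ae^{\chi A}w_t(j)$ on $P_{t,j}$. It holds this position for $A$ days and then converts it to $P_{t+A}v$.

The total outlay is at most $(1+\delta)y_t$. Let $\ell_{s,t}(j)=\kappa\omega_{t-s}G_{s,t}(j)$. Each conversion loses at most a factor $\kappa$, so the account can afford to replace (7) by

$$\beta y_t=\sum_{t-B\le s<t}y_sK_v(s,t)+\sum_{s<t-B}y_s\Big(\frac{\max_j\ell_{s,t}(j)}M+\frac4\varepsilon e^{\chi(t-s)}\langle w_s,\ell_{s,t}\rangle\Big). \tag{13}$$

After computing $y_t$, it sets

$$\phi_t=\frac1{\beta y_t}\sum_{s<t-B}y_s\ell_{s,t},\qquad w_t(j)\propto\exp\Big(\frac\chi M\sum_{\tau\le t}\phi_\tau(j)\Big).$$

By (13), $0\le\phi_t(j)\le M$. Hence $w_{t-1}(j)\le e^{\chi(t-s)}w_s(j)$ for $s<t$. Using (13) again, we get $\langle w_{t-1},\phi_t\rangle\le\varepsilon/4$. Since $e^x\le1+2x$ on $[0,1]$, the normalizing sum of $w_t$ grows by a factor of at most $1+\chi\varepsilon/(2M)$ per day. It starts at $d$, so for every $j$

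$$\sum_{t\le T+1}\phi_t(j)\le\frac{M\log d}\chi+\frac{\varepsilon T}2. \tag{14}$$

Fix $u$. For each account define $\tilde y_1=1$ and

$$\tilde y_t=\sum_{t-B\le s<t}\tilde y_sK_v(s,t)+\sum_{s<t-B}\tilde y_sk_u(s,t).$$

As in Theorem 1, Lemma 4 and (12) show that some account has $\tilde y_{T+1}\ge a_{T+1}$. Since $k_u(s,t)\le\langle u,\ell_{s,t}\rangle$, induction with (13) gives

$$\tilde y_t\le y_t\,\beta^t\prod_{\tau\le t}\big(1+\langle u,\phi_\tau\rangle\big).$$

That account ends with at least $\beta y_{T+1}$ units. By (14), the regret is at most

$$m\log d+\varepsilon T+\frac{\kappa^2DT}M+\frac{M\log d}\chi+1+\log\frac1{1-\theta}.$$

There are $d^m$ accounts with $m$ constant, and each step takes polynomial time. ∎

## 5 Adversarial Markets

When $\theta\Gamma>1$, a position can grow faster than rule (3) sells it. Among many stocks, one will do so for a long time. An ensemble that gives this stock a weight of only $1/T$ then multiplies its whole wealth. We build a market in which this happens repeatedly, while no online player can gain more than a constant factor each time.

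Let $q$ be a root of (5), and let $f$ attain the maximum in (4). Then $\rho_f\ge\zeta_f$, since otherwise $f<1$ and a slightly larger $f$ would do better. Put $c=\rho_f/\zeta_f$. We have $\lambda_f=(c/\theta)^q$ and $1\le c<\Gamma$.

A *racer* is a stock driven by a Markov chain with two states. The state *up* has tag $z=\kappa$, and the state *down* has tag $z=1$. From a state with tag $z$, the next state is up with probability

$$(zc-1)/(\Gamma\kappa-1)\in[0,1].$$

The day's price relative $x$ is $\Gamma$ if the new state is up, and 1 otherwise. With $z'$ denoting the new tag,

$$\mathbb E[xz'\mid\text{past}]=cz. \tag{15}$$

Let $Y_k$ be the product of $\theta x/c$ over the racer's first $k$ days.

**Lemma 5.** *There is an initial state with the following property. If $M>1$ and $\kappa\theta^HM^{q-1}\le1/2$, then*

$$\Pr\Big[\max_{k\le H}Y_k\ge M\Big]\ge\tfrac12(\Gamma M)^{-q}.$$

*Proof.* Let $Q$ be the transition matrix with each entry multiplied by the corresponding $(\theta x/c)^q$. The distribution $(1-f,\,f\Gamma^q)/\lambda_f$ on (down, up) has mean tag $\zeta_f$. From it, the next state is up with probability $(\rho_f-1)/(\Gamma\kappa-1)=f$. So this distribution is a left eigenvector of $Q$ with eigenvalue $(\theta/c)^q\lambda_f=1$.

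By the Perron–Frobenius theorem there is a nonnegative function $U$ on the states with $QU\ge U$ and $\max U=1$. Start in a state where $U=1$. Then $Y_k^qU(\text{state}_k)$ is a submartingale that starts at 1.

Let $\tau$ be the first $k$ with $Y_k\ge M$, so that $Y_\tau\le\Gamma M$. Stopping at $\min\{\tau,H\}$ gives

$$1\le(\Gamma M)^q\Pr[\tau\le H]+M^{q-1}\,\mathbb EY_H.$$

By (15), $\mathbb EY_H\le\kappa\theta^H$, so the last term is at most $1/2$. ∎

**Theorem 3.** *Let $\theta\Gamma>1$ and let $q$ be a root of (5). There are constants $c_0,C_0>0$ such that, whenever $C_0\log d\le T\le c_0d^{1/q}$,*

$$R(T,d)\ge c_0\,\frac T{\log d}\,\log\frac{c_0d^{1/q}}T.$$

*This holds already with $n=d$ and $P_t=I$.*

*Proof.* Let $M=((d-1)/2)^{1/q}/\Gamma$, which exceeds 1 if $c_0$ is small. Let $H\ge2$ be the least integer satisfying the condition of Lemma 5. Then $H=O(\log d)$, so $N=\lfloor T/H\rfloor\ge1$ if $C_0$ is large.

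Stock 0 has price relative $c$ every day. The other $d-1$ stocks run $N$ consecutive races of $H$ days. In each race they are fresh independent racers, started as in Lemma 5. On leftover days all price relatives are $c$. A race is *won* if some racer reaches $Y_k\ge M$. Each racer does so with probability at least $1/(d-1)$, so each race is won with probability more than $1/2$. From now on we divide all price relatives by $c$.

*The player.* Give stock 0 the tag 1, and let $z$ be the vector of current tags. By (1) and (15), the tagged value $\langle z,g\rangle$ of any player's holdings is a supermartingale within a race. It lies between $|g|$ and $\kappa|g|$. Hence $\mathbb EW\le\kappa^N$, and so $\mathbb E\log W\le N\log\kappa$.

*The comparator.* Choose $u$ in hindsight. Stock 0 gets weight $1-1/H$. For each race, add weight $1/(HN)\ge1/T$ to a winner, or to an arbitrary racer if there is no winner. Let $F_t$ be the ensemble's holding of stock 0 after the trade of day $t$, extending (3) to day $T+1$. Then $F_1\ge1/2$ and $W(\theta,u)\ge F_{T+1}$.

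For each $p\in[1,\kappa]^n$ we have $\langle p,g_t\rangle\ge p_0F_{t-1}$ and $\langle p,u\rangle\le p_0(1+\kappa/H)$. So on every day

$$F_t\ge\frac{1-1/H}{1+\kappa/H}\,F_{t-1}\ge e^{-3\kappa/H}F_{t-1}. \tag{16}$$

Suppose that the race starting on day $s$ is won by the chosen stock after $\tau$ days. By (2) and (3), the ensemble holds at least $(1-\theta)F_s/(\kappa T)$ of this stock on day $s$. It keeps at least a fraction $\theta$ of the position each day. At the start of day $s+\tau$ the position has therefore grown by a factor of at least $Y_\tau\ge M$. The trade on that day gives

$$F_{s+\tau}\ge\frac{1-\theta}{2\kappa}|g_{s+\tau}|\ge\Lambda F_s,\qquad\Lambda=\frac{(1-\theta)^2M}{2\kappa^2T}.$$

For small $c_0$ we have $\Lambda\ge1$. Apply (16) on all other days, and note that $T/H\le2N$. The expected regret is at least

$$N\big(\tfrac12\log\Lambda-6\kappa-\log(2\kappa)\big).$$

Since $N\ge T/(2H)$ and $M=\Theta(d^{1/q})$, the theorem follows. ∎

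**Corollary 3.** *If $\theta\Gamma>1$, equation (5) has exactly one root $q$. For fixed $r>0$,*

$$R(T,\lceil T^r\rceil)=\begin{cases}O\big(T^{(1+r/q)/2}\log T\big)=o(T),&r<q,\\ \Theta(T),&r>q.\end{cases}$$

*Proof.* For any root $q$, this follows from Corollary 1, Theorem 3 and the bound $R\le T\log\Gamma$. Two distinct roots would give contradictory conclusions for an $r$ between them. ∎

We finish by showing that the rate below the threshold is optimal, provided the cost factor $\kappa$ is smaller than $\Gamma$.

**Theorem 4.** *Let $\kappa<\Gamma$ and $\theta\in[0,1)$. For large $T$ and $T\le d\le2^T$, we have $R(T,d)=\Omega(\sqrt{T\log d})$.*

*Proof.* Choose $\eta\in(0,1/2]$ with $\kappa(1+\eta)/(1-\eta)\le\Gamma$. There are $dT$ stocks $(t,j)$, and algorithm $j$ recommends stock $(t,j)$ on day $t$. This stock has price relative $\kappa(1+\eta\xi_{t,j})$ on day $t$, where the $\xi_{t,j}$ are independent uniform signs. On all other days its price relative is 1. Price relatives on the same day are thus within a factor $\Gamma$.

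Tag stock $(t,j)$ with $\kappa$ up to and including the trade of day $t$, and with 1 afterwards. As before, any player's tagged value is a supermartingale, so $\mathbb E\log W\le\log\kappa$.

An ensemble always trades old stocks for new ones, so $\mu(g_t,P_tu)=|g_t|/\kappa$. With $\eta'=(1-\theta)\eta$, this gives $|g_{t+1}|=|g_t|(1+\eta'\langle u,\xi_t\rangle)$ for $t\ge2$. Since $|g_2|\ge\kappa/2$,

$$W(\theta,u)\ge\frac\kappa3\prod_{t=1}^T\big(1+\eta'\langle u,\xi_t\rangle\big).$$

Take $\lceil\sqrt T\rceil$ disjoint groups of $k=\lfloor d^{1/3}\rfloor$ algorithms each. In each group pick the first $j$ that maximizes $\sum_t\xi_{t,j}$, and let $u$ be uniform on the picks. Let $b\le T$ be the expected maximum of $k$ independent simple random walks of length $T$. For large $k\le e^{T/3}$, we have $b=\Omega(\sqrt{T\log k})$ [Orabona and Pál, 2015].

The days are exchangeable and the groups are independent. Hence $\mathbb E\langle u,\xi_t\rangle=b/T$ and $\mathbb E\langle u,\xi_t\rangle^2\le T^{-1/2}+(b/T)^2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the expected regret is at least

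$$\eta'b-\eta'^2(\sqrt T+b)-\log3=\Omega(\sqrt{T\log d}).\qquad∎$$

## 6 Concluding Remarks

In a bounded market, the weight of the artificial expert decides how many base algorithms can be combined. Up to $\theta=1/\Gamma$, regret in net wealth is logarithmic in their number. Beyond that point, $T$ days support $T^{q+o(1)}$ of them, with $q$ given by (5). The lower bound holds for all strategies, and polynomial-time strategies reach the same exponent for any fixed tolerance in the daily growth rate.

We have not determined the exact sublinear rate when $\theta\Gamma\ge1$ and $d$ is below this capacity. For $\gamma>0$, our results also use the convention of (3) that the moved part of the account pays the fee. We have not treated a fee that is spread over the whole account.

## References

- A. Agarwal, E. Hazan, S. Kale and R. Schapire. Algorithms for portfolio management based on the Newton method. *ICML*, 2006.
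- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- P. Das, N. Johnson and A. Banerjee. Online lazy updates for portfolio selection with transaction costs. *AAAI*, 2013.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- N. Gârleanu and L. H. Pedersen. Dynamic trading with predictable returns and transaction costs. *Journal of Finance*, 2013.
- A. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 2001.
- D. Helmbold, R. Schapire, Y. Singer and M. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 1998.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
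- J. Kallsen and J. Muhle-Karbe. On using shadow prices in portfolio optimization with transaction costs. *Annals of Applied Probability*, 2010.
- H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 1973.
- Y.-C. Liu and C.-H. Hsieh. Cost-sensitive online window size selection for portfolio management. arXiv:2609.29887, 2026.
- F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv preprint, 2015.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- W. Specht. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 1960.
- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- G. Uziel and R. El-Yaniv. Online learning of commission avoidant portfolio ensembles. arXiv:1605.00788, 2016.
- G. C. Xie, A. Q. Lin and W. K. Ching. Gated payoff-weighted net profit maximization for online portfolio selection with transaction costs. arXiv:2611.29552, 2026.
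- B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
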